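\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bfseries The Iteration Complexity of Constrained EMML\\ under Tame Nonconvex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained EMML alternates a multiplicative update for the Poisson likelihood with a Bregman projection. Its mirror descent analysis bounds by $O(1/\eps)$ the number of iterations that improve the log-likelihood by more than $\eps$ per photon. We prove a bound of order $\eps^{-1/2}$, without any convexity, when the dimensions are fixed and the constraint belongs to a tame family, such as the sets given by boundedly many polynomial inequalities of bounded degree. Up to an additive term logarithmic in the initial objective per photon, the bound is the same for all operators, data and initial points, and the iterates may approach the boundary of the orthant. For every $\eta>0$, a bound of order $\eps^{-1/2-\eta}$ holds independently of the number of measurements, at the price of a factor polylogarithmic in the dynamic range of the operator. For semialgebraic constraints and positive operators, we also bound the dependence on the number of unknowns. Conversely, the exponent $1/2$ is optimal, the constant must grow exponentially with the number of unknowns, and the order $1/\eps$ cannot be improved if the constraint is only assumed convex in logarithmic variables.
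\end{abstract}

\section{Introduction}

Emission tomography, microscopy and hyperspectral imaging all estimate an intensity $x\in\R^n_{>0}$ from counts $y\sim\mathrm{Poisson}(Ax)$, where $A\in\R^{m\times n}_{\ge0}$. When prior knowledge confines $x$ to a set $C\subset\R^n_{>0}$, maximum likelihood estimation amounts to minimizing over $C$ the function
\[
F(x)=\KL(y,Ax),\qquad \KL(a,b)=\sum_i\Bigl(a_i\log\frac{a_i}{b_i}+b_i-a_i\Bigr).
\]
Without constraint, the standard method is the Expectation--Maximization Maximum Likelihood (EMML) algorithm \cite{richardson,lucy,shepp}. Clerc, Martin, Papadakis and Steidl \cite{clerc} view it as mirror descent in $\theta=\log x$ and derive a constrained version. With $w=A^\top\mathbf 1$ and componentwise operations, it reads
\begin{equation}\label{eq:algo}
\tilde x^{(k)}=\frac{x^{(k)}}{w}\odot A^\top\frac{y}{Ax^{(k)}},\qquad
x^{(k+1)}\in\argmin_{x\in C}\ \KL\bigl(w\odot\tilde x^{(k)},\,w\odot x\bigr).
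\end{equation}
They assume that $C_\theta=\log C$ is convex. The problem itself may then be nonconvex: the assumption allows log-concavity constraints, bounds on the total variation of $\log x$, and the rank-one constraints of blind unmixing.

We ask how long \eqref{eq:algo} can keep making progress. Write $T=\sum_iy_i$ for the number of photons, and set
\begin{equation}\label{eq:N}
\Delta_k=F(x^{(k)})-F(x^{(k+1)}),\qquad L=\frac{F(x^{(0)})}{T},\qquad \cN(\eps)=\#\{k\ge0:\Delta_k>\eps T\}.
\end{equation}
The usual stopping test $\Delta_k\le\eps T$ is met at some $k\le\cN(\eps)$. Telescoping gives $\cN(\eps)\le L/\eps$. This argument underlies the $O(1/N)$ bound of \cite{clerc} on the smallest squared step among $N$ iterations, and the general $O(1/N)$ rate of Kunstner, Kumar and Schmidt \cite{kunstner} for EM in exponential families. The experiments of \cite{clerc} converge much faster than the theory predicts, which raises the question of whether this order is the right one.

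Better results are known in two situations. If $C$ is convex in $x$, the objective gap is $O(1/N)$ \cite{csiszar,zhao,modrzyk}. This already gives $\cN(\eps)=O(\eps^{-1/2})$, with a constant involving the divergence between a minimizer and $x^{(0)}$. For a single nonconvex problem, Kurdyka--\L ojasiewicz arguments give convergence and improved asymptotic rates for gradient and Bregman methods under suitable regularity assumptions \cite{bolte,josz,chenso}. Their constants depend on the instance, and their use in \cite{clerc} requires $\log x^{(k)}$ to stay bounded. To our knowledge, no bound better than $1/\eps$ that is uniform in the data was available for nonconvex constraints.

\paragraph*{Contributions}
We determine the worst-case order of $\cN(\eps)$ for constraints that belong to a tame family, that is, a family definable in the sense of Section~\ref{sec:tame}. No convexity is needed, in $x$ or in $\theta$.
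\begin{itemize}[leftmargin=*]
\item For fixed $m$ and $n$, we have $\cN(\eps)\le K(\eps^{-1/2}+\log(e+L))$, where $K$ depends only on $m$ and the family. For tame constraints, this replaces the rate $1/N$ of \cite{clerc} by $1/N^2$ and needs no boundedness assumption.
\item With exponent $1/2+\eta$, the bound does not depend on $m$. The operator enters only through a power of the logarithm of its dynamic range. For semialgebraic $C$ and positive $A$, the loss $\eps^{-\eta}$ is reduced to a power of $\log(1/\eps)$, and the dependence on $n$ is quantified.
\item The exponent $1/2$ is optimal, and an exponential dependence on $n$ is unavoidable. If $C_\theta$ is only assumed compact and convex, the rate $1/N$ of \cite{clerc} is optimal, already for $n=9$.
\end{itemize}
The method also applies to EM for uniformly smooth finite mixtures with bounded parameters. There, at most $O(T^{1/2+\eta})$ iterations raise the log-likelihood of $T$ observations by more than one. All these results concern approximate stationarity, not global optimality.

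The upper bounds count near-critical \emph{values} instead of following the trajectory. This idea, together with local polynomial approximation, comes from Yomdin's quantitative Sard theorem \cite{yomdin}. Selecting a curve of near-critical points is an argument of Kurdyka \cite{kurdyka}, used for uniform bounds on gradient flows in \cite{dacunto}. Two further ingredients are needed here. The divergence $\KL$ is not bounded by any squared distance near the boundary, and we handle this through the growth of definable functions. The likelihoods with arbitrary $m$ do not form a definable family, and we handle this through their uniform smoothness in the variable $\theta$ of \cite{clerc}.

Section~\ref{sec:tame} recalls tame geometry and proves a Sard theorem for the Kullback--Leibler divergence. Section~\ref{sec:prox} writes \eqref{eq:algo} as a proximal method. Section~\ref{sec:upper} proves the complexity bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} lists what remains open.

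\section{Background on Tame Geometry}\label{sec:tame}

A set or a map is called \emph{definable} if it is definable, with real parameters, in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{vdm}. This includes everything described by a finite formula made of polynomials, $\exp$, $\log$, inequalities, logical connectives and quantifiers over real variables. A family of sets $(X_\omega)$, indexed by a finite-dimensional parameter, is definable if $\{(\omega,x):x\in X_\omega\}$ is. Families of maps are treated through their graphs.

For fixed $n$, $s$ and $d$, examples are the sets given by $s$ polynomial inequalities of degree at most $d$, and those given by $s$ posynomial inequalities with $d$ terms and arbitrary real exponents. Total variation balls, sparsity constraints and rank constraints are further examples. We use four known facts.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
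\item \emph{Uniform monotonicity} \cite[Ch.~3]{vdd}. In a definable family of subsets of $\R$, the number of connected components is bounded. In a definable family of maps from subsets of $\R$ to $\R^\nu$, each domain is a union of boundedly many points and open intervals on which every coordinate is constant or strictly monotone.
\item \emph{Definable choice} \cite[Ch.~6]{vdd}. In a definable family of nonempty sets $X_\omega$, one can select $x(\omega)\in X_\omega$ definably.
\item \emph{Exponential boundedness} \cite{vdm}. If $\psi:[1,\infty)\to\R$ is definable, then $\psi(s)\le\exp_q(s)$ for some $q$ and all large $s$. Here $\exp_q$ is the $q$-th iterate of $\exp$.
\item \emph{Quantifier elimination} \cite[Theorem~14.16]{bpr}. Fix a number of quantifier blocks. There is $c$ with the following property. A subset of $\R$ or $\R^2$ defined by a prenex formula with that many blocks, $\nu$ variables and $s$ polynomials of degree at most $d$ is a Boolean combination of sign conditions on at most $(2sd)^{c\nu^c}$ polynomials, whose degrees obey the same bound.
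\end{enumerate}

For scalars, we set $\KL(0,b)=b$, and $\KL(a,0)=+\infty$ if $a>0$. For $a,b>0$ we have $\KL(a,b)=a\,\chi(b/a)$, where $\chi(\tau)=\tau-1-\log\tau$. Since $\KL(a,b)\le(a-b)^2/b$,
\begin{equation}\label{eq:hell}
\KL(a,b)\le9(\sqrt a-\sqrt b)^2\qquad\text{whenever } b\ge a/4 .
\end{equation}

\begin{definition}
Let $f:X\to\R$, $u:X\to[0,1]^\nu$ and $h\ge0$. A point $x\in X$ is $h$-stationary for $(X,f,u)$ if
\[
f(x)\le f(x')+\KL(u(x),u(x'))+h\qquad\text{for all }x'\in X .
\]
\end{definition}

The next result assumes neither continuity nor compactness.

\begin{proposition}\label{prop:sard}
Let $(X_\omega,f_\omega,u_\omega)$ be a definable family of such triples. There is $K$ such that, for all $\omega$ and all $h>0$, the set $V$ of values of $f_\omega$ at its $h$-stationary points is covered by at most $K(1+h^{-1/2})$ intervals of length $h$.
\end{proposition}

\begin{proof}
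Below, ``bounded'' means bounded independently of $(\omega,h)$. By (T2), choose for each $t\in V$ an $h$-stationary point $x(t)$ with $f_\omega(x(t))=t$, definably in $(\omega,h,t)$. Write $u(t)=u_\omega(x(t))$, and $g_j(t)=-\frac12\log u_j(t)\ge0$ where $u_j(t)>0$.

\paragraph{Excluding long towers.}
Let $B_j$ be the set of $t$ such that $g_j(t)$ and $g_j(t-2h)$ are defined and
\[
g_j(t-2h)\ge\exp g_j(t).
\]
We claim that the lengths of the intervals contained in $B_j$, divided by $h$, are bounded. Otherwise, for every real $s\ge1$ there is $(\omega,h,t)$ with $[t-2hs,t]\subset B_j$. By (T2), this triple can be chosen definably in $s$. Then $\psi(s)=g_j(t-2hs)$ is a definable function of $s$. Applying the inequality above $\lfloor s\rfloor$ times gives $\psi(s)\ge\exp_{\lfloor s\rfloor}(0)$, which contradicts (T3).

By (T1), $B_j$ has boundedly many components. Hence it contains boundedly many terms of any arithmetic progression with difference $2h$.

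\paragraph{Counting along an interval.}
By (T1), $V$ is a union of boundedly many points and open intervals on which each $u_j$ is constant or strictly monotone. Suppose that one of these intervals contains $t_i=t_0-2hi$ for $0\le i\le N$. It suffices to show that $N/(1+h^{-1/2})$ is bounded.

Stationarity of $x(t_i)$, tested at $x(t_{i+1})$, gives $\KL(u(t_i),u(t_{i+1}))\ge h$. So for each $i<N$ there is a coordinate $j$ with
\begin{equation}\label{eq:jump}
\KL(u_j(t_i),u_j(t_{i+1}))\ge\gamma,\qquad\text{where }\gamma=h/\nu .
\end{equation}
Fix a nonconstant coordinate $j$. Then $a_i=u_j(t_i)$ is a monotone sequence in $(0,1]$. The indices satisfying \eqref{eq:jump} are of three kinds.
\begin{enumerate}[leftmargin=*]
\item $a_{i+1}\ge a_i/4$. By \eqref{eq:hell}, $|\sqrt{a_i}-\sqrt{a_{i+1}}|\ge\sqrt\gamma/3$. By monotonicity, there are at most $3\gamma^{-1/2}$ such indices.
\item $a_{i+1}<a_i/4$ and $a_i>\gamma^2/4$. The sequence is then decreasing, and there are at most $2+\max\{0,\log_2(1/\gamma)\}$ such indices.
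\item $a_{i+1}<a_i/4$ and $a_i\le\gamma^2/4$. Then
\[
2\sqrt{a_i}\le\gamma\le\KL(a_i,a_{i+1})\le a_i\log(1/a_{i+1})=2a_i\,g_j(t_{i+1}).
\]
Thus $g_j(t_{i+1})\ge a_i^{-1/2}=\exp g_j(t_i)$, that is, $t_i\in B_j$. There are boundedly many such indices.
\end{enumerate}
Summing over $j$ completes the proof.
\end{proof}

\section{Constrained EMML as a Proximal Algorithm}\label{sec:prox}

\begin{assumption}\label{ass}
The matrix $A\ge0$ has no zero row, $y\ge0$, and $A^\top y>0$. The set $C$ is relatively closed in $\R^n_{>0}$, and $x^{(0)}\in C$.
\end{assumption}

Under this assumption, $w$ and $\tilde x^{(k)}$ are positive. The objective of the projection in \eqref{eq:algo} thus has compact sublevel sets in $\R^n_{>0}$, and a minimizer exists. When there are several, any of them may be chosen. Define
\[
f=\frac FT,\qquad p_{ij}(x)=\frac{A_{ij}x_j}{(Ax)_i},\qquad P_{ij}(x)=\frac{y_i}{T}\,p_{ij}(x).
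\]
Each row $p_i(x)$ is a probability vector, and $\KL(P(x),P(x'))$ is the average of the numbers $\KL(p_i(x),p_i(x'))$ with weights $y_i/T$. The next lemma rests on the proximal form of EM, due to Chr\'etien and Hero \cite{chretien}. Its third item is the descent inequality used in \cite{kunstner,clerc}.

\begin{lemma}\label{lem:basic}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}[label=\roman*),leftmargin=*]
\item We have $\Delta_k\ge0$, and $x^{(k)}$ is $(\Delta_k/T)$-stationary for $(C,f,P)$.
\item If the values of $f$ at the $h$-stationary iterates are covered by $M$ intervals of length $h$, then at most $2M$ indices satisfy $h/2<\Delta_k/T\le h$.
\item If $C_\theta$ is convex, then $\Delta_k\ge\KL(w\odot x^{(k+1)},w\odot x^{(k)})$.
\item Every iterate satisfies $\chi(w^\top x^{(k)}/T)\le L$.
\item For all $x,x'\in\R^n_{>0}$ and $\lambda>0$, we have $\KL(p_i(x),p_i(x'))\le\sum_jp_{ij}(x)\,\chi(\lambda x'_j/x_j)$.
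\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=x^{(k)}$ and $\tilde x=\tilde x^{(k)}$. Since $T\sum_iP_{ij}(x)=w_j\tilde x_j$, expanding the logarithms gives
\begin{equation}\label{eq:prox}
\KL(w\odot\tilde x,w\odot x')-\KL(w\odot\tilde x,w\odot x)=F(x')-F(x)+T\,\KL(P(x),P(x')).
\end{equation}
Hence $x^{(k+1)}$ minimizes $f+\KL(P(x),P(\cdot))$ over $C$. In particular, $f(x^{(k+1)})\le f(x')+\KL(P(x),P(x'))$ for all $x'\in C$, which proves i).

The iterates counted in ii) are $h$-stationary by i), and their values are more than $h/2$ apart. An interval of length $h$ contains at most two of these values.

For iii), let $\Phi(\theta)=\KL(w\odot\tilde x,w\odot e^\theta)$. By \eqref{eq:prox}, $\Delta_k\ge\Phi(\theta^{(k)})-\Phi(\theta^{(k+1)})$. By first-order optimality on $C_\theta$, this difference is at least the Bregman divergence $D_\Phi(\theta^{(k)},\theta^{(k+1)})=\KL(w\odot x^{(k+1)},w\odot x^{(k)})$.

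Item iv) follows from the log-sum inequality $\KL(T,w^\top x)\le F(x)$. In v), put $\lambda'=\lambda(Ax')_i/(Ax)_i$. The right-hand side equals $\KL(p_i(x),\lambda'p_i(x'))=\KL(p_i(x),p_i(x'))+\chi(\lambda')$, and $\chi\ge0$.
\end{proof}

\section{Complexity of Constrained EMML}\label{sec:upper}

\subsection{Uniform bounds}

The \emph{dynamic range} of $A$ is $\rho=\max\{A_{ij}/A_{il}:A_{il}>0\}\ge1$. It compares entries of the same row, and it is finite even when $A$ has zero entries.

\begin{theorem}\label{thm:main}
Let $\cC$ be a definable family of subsets of $\R^n_{>0}$. The following bounds hold for every run of \eqref{eq:algo} satisfying Assumption~\ref{ass} and every $\eps\in(0,1]$.
\begin{enumerate}[label=\roman*),leftmargin=*]
\item \textbf{Fixed number of measurements.} There is $K$, depending only on $\cC$ and $m$, such that for $C\in\cC$,
\[
\cN(\eps)\le K\bigl(\eps^{-1/2}+\log(e+L)\bigr).
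\]
\item \textbf{Any number of measurements.} For each $\eta>0$ there is $K$, depending only on $\cC$ and $\eta$, such that for $C\in\cC$,
\[
\cN(\eps)\le K(1+\log\rho)^{n-1}\bigl(\eps^{-1/2-\eta}+\log(e+L)\bigr).
\]
\item \textbf{Semialgebraic constraints.} There is an absolute constant $c$ with the following property. If all entries of $A$ are positive, and $C$ is defined within $\R^n_{>0}$ by a Boolean combination of $s\ge1$ polynomial equations and inequalities of degree at most $d\ge1$, then
\[
\cN(\eps)\le(1+L)\Bigl(2sd\log\frac{e\rho}{\eps}\Bigr)^{cn^c}\eps^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of i)]
For fixed $m$, the triples $(C,f,P)$ form a definable family, whose parameters are $A$, $y$ and the parameter of $C$. By Proposition~\ref{prop:sard} and Lemma~\ref{lem:basic}~ii), at most $2K(1+h^{-1/2})$ indices satisfy $h/2<\Delta_k/T\le h$. Since $\Delta_k/T\le L$, it suffices to sum over $h=2^i\eps$ with $i\ge1$ and $h<2L$. The terms $h^{-1/2}$ sum to $O(\eps^{-1/2})$, and the number of terms is $O(\log(1/\eps)+\log(e+L))$.
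\end{proof}

\begin{proof}[Proof of ii)]
Fix an integer $r>n/\eta$. In this proof, constants depend only on $\cC$ and $\eta$. Given $h>0$, let $\bar h=\min\{h,1\}$ and $\delta=\bar h^{1/r}$. Let $R$ be the smallest multiple of $\delta$ with $R\ge\log(n\rho/\bar h)$.

\paragraph{Cells in logarithmic variables.}
Consider the hyperplanes $\theta_j-\theta_l=q\delta$, where $j\ne l$, $q\in\mathbb Z$ and $|q\delta|\le R$. They are all parallel to $\mathbf 1$. The relatively open faces of their arrangement therefore partition $\R^n$ into $O((1+R/\delta)^{n-1})$ cells.

Fix a cell $\Gamma$ and a point $\bar\theta\in\Gamma$. The order of the coordinates is constant on $\Gamma$. Each pair $(j,l)$ is either \emph{near}, meaning that $|\theta_j-\theta_l|\le R$ on $\Gamma$, or \emph{far}, meaning that $|\theta_j-\theta_l|>R$ on $\Gamma$. For a near pair, $\theta_j-\theta_l$ varies by at most $\delta$ on $\Gamma$. For each row $i$, choose $l=l(i)$ maximizing $\bar\theta_l$ subject to $A_{il}>0$. Let $J_i$ be the set of $j$ such that $A_{ij}>0$ and $(j,l)$ is near. It contains $l$.

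\paragraph{Approximation of the objective.}
For $x=e^\theta$ with $\theta\in\Gamma$,
\[
0\le\log(Ax)_i-\log\sum_{j\in J_i}A_{ij}x_j\le n\rho e^{-R}\le\bar h .
\]
Put $v_j=(\theta_j-\theta_l)-(\bar\theta_j-\bar\theta_l)$, so that $|v_j|\le\delta$ for $j\in J_i$. There is a probability vector $\pi$, independent of $\theta$, such that
\[
\log\sum_{j\in J_i}A_{ij}x_j=\text{const}+\theta_l+\log\sum_{j\in J_i}\pi_je^{v_j}.
\]
At every $\tau$, the $r$-th derivative of $\tau\mapsto\log\sum_j\pi_je^{\tau v_j}$ is the $r$-th cumulant of a random variable bounded by $\delta$. It is thus $O(\delta^r)=O(\bar h)$, whatever $\pi$ is. By Taylor's formula between $\tau=0$ and $\tau=1$, the function $\log(Ax)_i$ is within $O(\bar h)$ of a polynomial in $\theta$ of degree at most $r$.

We average these polynomials with the weights $y_i/T$, which increases neither the degree nor the error. This gives a polynomial $Q$ of degree at most $r$ such that
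\begin{equation}\label{eq:approx}
|f-\hat f|=O(\bar h)\ \text{ on }e^\Gamma,\qquad\text{where }\hat f(x)=w^\top x/T-Q(\log x).
\end{equation}

\paragraph{Domination of the divergence.}
Define $u:e^\Gamma\to[0,1]^{n\times n}$ by
\[
u_{jl}(x)=c_{jl}\frac{x_j}{x_l},\qquad
c_{jl}=\begin{cases}
e^{\bar\theta_l-\bar\theta_j-1}&\text{if $(j,l)$ is near},\\
\rho&\text{if }\bar\theta_j-\bar\theta_l<-R,\\
0&\text{otherwise.}
\end{cases}
\]
For $l=l(i)$ and every $j$ with $A_{ij}>0$, we have $p_{ij}\le e^2u_{jl}$. Indeed, $u_{jl}\ge e^{-2}$ for a near pair, and $p_{ij}\le\rho x_j/x_l=u_{jl}$ for a far pair. We apply Lemma~\ref{lem:basic}~v) with $\lambda=x_l/x'_l$ and average over $i$. This yields
\begin{equation}\label{eq:dom}
\KL(P(x),P(x'))\le e^2\,\KL(u(x),u(x'))\qquad\text{for }x,x'\in e^\Gamma .
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:approx} and \eqref{eq:dom}, a point of $e^\Gamma$ that is $h$-stationary for $(C,f,P)$ is $O(h)$-stationary for $(C\cap e^\Gamma,e^{-2}\hat f,u)$. A cell is described by one interval for each difference $\theta_j-\theta_l$. Hence these triples belong to a single definable family, determined by $\cC$ and $r$, in which $m$ does not appear.

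By Proposition~\ref{prop:sard} and \eqref{eq:approx}, the corresponding values of $f$ are covered by $O(\bar h^{-1/2})$ intervals of length $h$. Since $(n-1)/r<\eta$, the number of cells is $O((1+\log\rho)^{n-1}\bar h^{-\eta})$. We multiply these two bounds, apply Lemma~\ref{lem:basic}~ii), and sum over $h=2^i\eps$ as in part i).
\end{proof}

\begin{proof}[Proof of iii)]
At most $L$ indices satisfy $\Delta_k>T$. So we only need the scales $h\in[\eps,2]$. It also suffices to treat finitely many iterates, with a bound that does not depend on their number. In this proof, constants are absolute.

\paragraph{Reduction to polynomials.}
To an iterate $x$, attach the integer power of two $\mu$ with $\mu/2<\|x\|_\infty\le\mu$. Let $\bar x_j$ be the smallest integer power of two that is at least $\max\{x_j,\mu/(2n\rho)\}$, so that $\|\bar x\|_\infty=\mu$. Lemma~\ref{lem:basic}~iv) gives $|\log(w^\top x/T)|\le1+L$, and the entries of $w$ differ by factors of at most $\rho$. Hence $\bar x$ takes at most $(1+L)(c\log(2n\rho))^{n+1}$ values.

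Fix $\bar x$, and let $\Gamma\subset\R^n_{>0}$ be the smallest closed box containing the iterates attached to it. On $\Gamma$ we have $x\le\bar x$, and $x_j\ge\bar x_j/2$ whenever $\bar x_j\ge\mu/(n\rho)$. Choosing $l$ with $\bar x_l=\mu$, we get
\[
(Ax)_i\le(A\bar x)_i\le2(Ax)_i+A_{il}\mu\le4(Ax)_i .
\]
We expand $\log((Ax)_i/(A\bar x)_i)$ around the value $1$ of its argument. This shows that $f$ is within $\eps$, on $\Gamma$, of a polynomial in $x$ of degree $r=O(\log(e/\eps))$.

Use the variables $v=\sqrt{x/\bar x}\in(0,1]^n$. Let $\hat f(v)$ be this polynomial, and let $X$ be the compact image of $C\cap\Gamma$. Since $p_{ij}(x)\le4v_j^2$, Lemma~\ref{lem:basic}~v) with $\lambda=1$ and \eqref{eq:hell} give $\KL(P(x),P(x'))\le36\|v-v'\|^2$ when $v'\ge v/2$. The $h$-stationary iterates in $\Gamma$ therefore lie in the compact set
\[
Z=\bigl\{v\in X:\ \hat f(v)\le\hat f(v')+36\|v-v'\|^2+3h\ \text{ for all }v'\in X\text{ with }v'>v/2\bigr\}.
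\]

\paragraph{A curve of controlled degree.}
For $t\in V=\hat f(Z)$, let $v(t)$ be the lexicographically smallest point of $Z$ with $\hat f=t$. Let $B_j$ be the set of $t\in V$ such that $t-4h\in V$ and $v_j(t-4h)\le v_j(t)/2$.

Consider $V$, $B_j$, the graph of $v_j$, and the finite set of points near which $v_j$ is neither constant nor strictly monotone. Each is defined by a formula with $O(1)$ quantifier blocks, $O(n)$ variables, and $O(s+n)$ polynomials of degree $O(d+r)$. By (T4), there is an integer $D$ with $2\le D\le(2sdr)^{cn^c}$ such that:
\begin{itemize}[leftmargin=*]
\item $V$ is a union of at most $D$ points and open intervals on which all $v_j$ are monotone;
\item each $B_j$ has at most $D$ components;
\item the graph of $v_j$, which has empty interior, lies in the zero set of a nonzero polynomial $\sum_bQ_b(t)a^b$ of degree at most $D$.
\end{itemize}

\paragraph{Counting along an interval.}
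Let $t_i=t_0-4hi$, $0\le i\le N$, lie in one of these open intervals. If $i<N$ and $t_i$ belongs to no $B_j$, the definition of $Z$ gives $\|v(t_i)-v(t_{i+1})\|\ge\sqrt h/6$. By monotonicity, this happens at most $6nh^{-1/2}$ times.

It remains to count the $t_i$ in one component of $B_j$. Discard the $Q_b$ that vanish identically. Call $i$ exceptional if $t_i$ is within $40Dh$ of a complex root of some $Q_b$. There are $O(D^3)$ exceptional indices. For any other index, factoring $Q_b$ gives
\[
0.9\le|Q_b(t_{i+1})/Q_b(t_i)|\le1.11 .
\]
For $b<b'$, the quotient $|Q_{b'}v_j^{b'}|/|Q_bv_j^b|$ is therefore multiplied by at most $2/3$ from $t_i$ to $t_{i+1}$. On the other hand, the terms $Q_b(t_i)v_j(t_i)^b$ are nonzero and sum to zero, so the quotient formed by the two largest in modulus lies in $[1/D,D]$. In a run of consecutive nonexceptional indices, each pair $(b,b')$ can play this role only $O(\log D)$ times. The component thus contains at most $D^{O(1)}$ of the $t_i$.

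It follows that $V$ is covered by $nD^{O(1)}h^{-1/2}$ intervals of length $h$. Up to a constant factor, the same holds for the values of $f$ at the $h$-stationary iterates in $\Gamma$. We conclude by Lemma~\ref{lem:basic}~ii), summing over the boxes and over $h=2^i\eps$.
\end{proof}

We now return to the quantities bounded by $O(1/N)$ in \cite{clerc}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}~i), suppose that $C_\theta$ is convex. For every $N\ge3K\log(e+L)$, there is $k<N$ such that
\[
\KL\bigl(w\odot x^{(k+1)},w\odot x^{(k)}\bigr)\le\frac{9K^2T}{N^2},\qquad
\bigl\|w\odot(x^{(k+1)}-x^{(k)})\bigr\|_1^2\le\frac{72K^2(1+L)T^2}{N^2}.
\]
\end{corollary}

\begin{proof}
For $\eps=9K^2/N^2\le1$, we have $\cN(\eps)\le2N/3$. So $\Delta_k\le\eps T$ for some $k<N$, and Lemma~\ref{lem:basic}~iii) gives the first bound. For the second, use $\|a-b\|_1^2\le2(\|a\|_1+\|b\|_1)\KL(a,b)$. Lemma~\ref{lem:basic}~iv) and $\chi(\tau)\ge\tau/2-1$ show that $w^\top x\le2T(1+L)$ at every iterate.
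\end{proof}

\begin{remark}
Let $G\ge0$ be a regularizer from a definable family, and add it to the objective of the projection in \eqref{eq:algo}. Provided the iterates exist, parts i) and ii) of Theorem~\ref{thm:main} hold for $F+G$, with constants that also depend on this family. In the proofs, one adds $G/T$ to $f$ and to $\hat f$.
\end{remark}

\subsection{EM for finite mixtures}

The same argument applies when the components of a mixture are estimated together with the weights. Let $\psi(\xi;\varphi)$ be densities indexed by $\varphi$ in a compact convex subset $U$ of a Euclidean space, with observations $\xi$ in a set $\Xi$. Assume that $\log\psi(\xi;\cdot)$ is smooth near $U$, and that it and each of its derivatives are bounded on $\Xi\times U$. An example is the Gaussian family with bounded data, bounded means, and covariance eigenvalues in a compact subset of $(0,\infty)$. Let $\Theta$ be a definable set of parameters $\vartheta=(\pi,\varphi_1,\dots,\varphi_n)$, where $\pi$ is a probability vector and $\varphi_j\in U$. Weights may vanish.

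\begin{proposition}\label{prop:mix}
Under these assumptions, for each $\eta>0$ there is $K$ with the following property. Take any number $T$ of observations in $\Xi$, and any EM sequence with exact M-steps over $\Theta$ for the model $\sum_j\pi_j\psi(\cdot;\varphi_j)$. For every $\eps\in(0,1]$, at most $K\eps^{-1/2-\eta}$ iterations increase the log-likelihood by more than $\eps T$.
\end{proposition}

\begin{proof}
Let $f$ be the average negative log-likelihood, and let $p_i(\vartheta)$ be the posterior distribution of the $i$-th label. An EM step from $\vartheta$ minimizes $f+\frac1T\sum_i\KL(p_i(\vartheta),p_i(\cdot))$ \cite{chretien}. So the first two items of Lemma~\ref{lem:basic} hold with this divergence. On the convex set of all parameters, $f$ and its derivatives are bounded independently of the sample. In particular, only boundedly many steps decrease $f$ by more than one.

Put $q_{ij}=\pi_j\psi(\xi_i;\varphi_j)$. As in Lemma~\ref{lem:basic}~v), $\KL(p_i,p_i')\le\KL(q_i,q_i')/\|q_i\|_1$. Moreover,
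\[
\chi(\tau\sigma)=\chi(\tau)+\chi(\sigma)+(\tau-1)(\sigma-1),\qquad \chi(\tau)\ge\tfrac14\min\{(\tau-1)^2,|\tau-1|\}.
\]
Thus $\chi(\tau\sigma)=O(\chi(\tau)+(\sigma-1)^2)$ for all $\tau>0$ and all $\sigma$ in a compact subset of $(0,\infty)$. Taking $\tau=\pi_j'/\pi_j$ and $\sigma=\psi(\xi_i;\varphi_j')/\psi(\xi_i;\varphi_j)$, we obtain
\[
\KL(p_i,p_i')=O\bigl(\KL(\pi,\pi')+\|\varphi-\varphi'\|^2\bigr)=O\bigl(\KL(u(\vartheta),u(\vartheta'))\bigr).
\]
Here $u(\vartheta)$ consists of $\pi$ and a copy of $(\varphi_1,\dots,\varphi_n)$ translated and rescaled into a unit cube. For terms with a zero weight, the bound is immediate.

For $h\le2$, cover the parameter set by cubes of side $h^{1/r}$. For $r$ large, $O(h^{-\eta})$ cubes suffice. On each cube, $f$ is within $O(h)$ of a polynomial of degree at most $r$. We conclude by Proposition~\ref{prop:sard}, as in the last step of the proof of Theorem~\ref{thm:main}~ii).
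\end{proof}

With $\eps=1/T$, a unit tolerance on the log-likelihood is met within $O(T^{1/2+\eta})$ iterations. The order $\sqrt T$ also appears in the analysis by Wu and Zhou \cite{wuzhou} of the symmetric two-component Gaussian model. Their result includes a statistical guarantee, which Proposition~\ref{prop:mix} does not.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ for which the following instances exist. All satisfy Assumption~\ref{ass}, with $A$ positive, $\rho\le3$ and $L\le5$.
\begin{enumerate}[label=\roman*),leftmargin=*]
\item For every $N\ge1$, an unconstrained instance with $m=n=2$ and $\cN(c/N^2)\ge N$.
\item For every $N\ge1$, an instance with $n=9$, fixed $A$ and $y$, and a set $C\subset[\frac1{10},\frac18]^9$ such that $C_\theta$ is compact and convex, for which
\[
\cN(c/N)\ge N\qquad\text{and}\qquad\min_{k<N}\|x^{(k+1)}-x^{(k)}\|^2\ge c/N .
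\]
\item For every odd $n\ge5$, an instance with $m=1$ and a set $C$ defined by $n+2$ polynomial equations and inequalities of degree at most $d_0$, for which
\[
\cN(\eps)\ge c\,2^{n/2}n^{-1/2}\eps^{-1/2}
\]
at some $\eps\in(0,1)$ with $\log(1/\eps)\le n/c$.
\end{enumerate}
\end{theorem}

For ii) and iii), we make the algorithm follow a long curve that stays far from its own past. The construction is in the spirit of Whitney's arc of critical points \cite{whitney}, and the separation of scales is that of Assouad's embedding \cite{assouad}. Slow examples for Euclidean gradient descent are given in \cite{cartis}. We need points satisfying
\begin{equation}\label{eq:snow}
\min\{0.98j^2,10j\}\le\|\zeta_k-\zeta_l\|^2\le j^2,\qquad j=|k-l|.
\end{equation}

\begin{lemma}\label{lem:curve}
Let $I\ge1$ and
\[
z(t)=\sum_{i=0}^I2^i\exp(\mathrm it/4^i)\,\mathbf e_{\kappa(i)},\qquad0\le t\le4^I,
\]
where either $\kappa(i)=i\bmod4$, in $\mathbb C^4$, or $\kappa(i)=i$, in $\mathbb C^{I+1}$. Let $0<\alpha\le10^{-5}$. For $0\le k\le4^I$, let $\alpha\zeta_k$ be the point of the curve at arc length $\alpha k$. Then \eqref{eq:snow} holds, and $\|\zeta_k\|\le2^{I+1}/\alpha$.
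\end{lemma}

\begin{proof}
Geometric sums give $\|z\|\le2^{I+1}$, $\frac{14}{15}\le\|z'\|\le2$ and $\|z''\|\le\frac87$. So the points exist, and the curvature is at most $2$. We first show that
\[
\|z(t)-z(t')\|\ge\tfrac14\min\{\tau,\sqrt\tau\},\qquad\tau=|t-t'|.
\]
If $\tau\le1$, the coordinate of index $0$ changes by at least $2\sin(\tau/2)-\tau/15\ge\tau/4$. Otherwise, choose $i$ with $4^i\le\tau<4^{i+1}$. The $i$-th term changes by at least $2^{i+1}\sin\frac12\ge0.95\cdot2^i$. In the same coordinate, the terms of lower index change by at most $\frac2{15}2^i$ in total, and those of higher index by at most $\frac4{15}2^i$. The net change is at least $2^{i-1}\ge\sqrt\tau/4$.

Now consider an arc of length $\sigma=\alpha j$. Its chord is at most $\sigma$. If $\sigma\le0.01$, the chord is at least $\sigma-\sigma^2\ge0.99\sigma$. If $\sigma>0.01$, then $\tau\ge\sigma/2$, and the squared chord is at least $\sigma/6400\ge10j\alpha^2$.
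\end{proof}

\begin{lemma}\label{lem:follow}
Let $A=(1,\dots,1)\in\R^{1\times n}$ and $y=100$. Let $\zeta_0,\dots,\zeta_N\in\mathbf 1^\perp$ satisfy \eqref{eq:snow}, and let $\delta>0$ satisfy $\sqrt{2n\delta}\max_k\|\zeta_k\|\le10^{-3}$. Let $S_0,\dots,S_N\in(0,1]$ satisfy $1.9\delta\le\log(S_{k+1}/S_k)\le2.1\delta$. Put
\[
p_k=\tfrac1n\mathbf 1+\sqrt{2\delta/n}\,\zeta_k,\qquad x_k=S_kp_k,\qquad\theta_k=\log x_k .
\]
Suppose that $C_\theta$ is closed, contains all $\theta_k$, and is contained in their convex hull. Then \eqref{eq:algo} started at $x_0$ satisfies $x^{(k)}=x_k$ for $k\le N$, and $\cN(\delta)\ge N$.
\end{lemma}

\begin{proof}
The entries of $np_k$ lie within $10^{-3}$ of $1$. By Taylor's formula, $D_{kl}=\KL(p_k,p_l)/\delta$ lies between $0.99$ and $1.01$ times $\|\zeta_k-\zeta_l\|^2$. In particular, $D_{k,k+1}\le1.01$ and $D_{k+1,l}\le3D_{kl}+3$.

The step from $x_k$ minimizes the strictly convex function $\sum_je^{\theta_j}-100\langle p_k,\theta\rangle$. Put $\sigma=S_{k+1}/100\le0.01$. The point $\theta_{k+1}$ is the unique minimizer on the convex hull, and hence on $C_\theta$, provided that $E_l\le0$ for all $l$, where
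\[
E_l=\langle p_k-\sigma p_{k+1},\theta_l-\theta_{k+1}\rangle
=(1-\sigma)\log\frac{S_l}{S_{k+1}}+\delta\bigl(D_{k,k+1}-D_{kl}+\sigma D_{k+1,l}\bigr).
\]
We have $E_{k+1}=0$, and the last bracket is at most $1.04-0.97D_{kl}$. For $l\le k$, this gives $E_l\le(-1.88+1.04)\delta<0$. For $l=k+j$ with $j\ge2$,
\[
E_l/\delta\le2.1(j-1)+1.04-\min\{0.94j^2,9j\}<0 .
\]
Finally, $\Delta_k=100\log(S_{k+1}/S_k)-(S_{k+1}-S_k)\ge99\log(S_{k+1}/S_k)>100\delta=\delta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
i) Let $a=1/(2\sqrt N)$, and take
\[
A=\frac12\begin{pmatrix}1+a&1-a\\1-a&1+a\end{pmatrix},\qquad y=\Bigl(\frac12,\frac12\Bigr),\qquad x^{(0)}=\Bigl(\frac34,\frac14\Bigr).
\]
The iterates are $x^{(k)}=\frac12(1+s_k,1-s_k)$, where $s_0=\frac12$ and
\[
s_k-s_{k+1}=\frac{a^2s_k(1-s_k^2)}{1-a^2s_k^2}\le a^2s_k .
\]
For $k\le N$, we thus have $\frac38\le s_k\le\frac12$, and so $s_k-s_{k+1}\ge1/(16N)$. Lemma~\ref{lem:basic}~iii) and Pinsker's inequality give $\Delta_k\ge1/(512N^2)$.

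ii) Choose $I$ with $4^{I-1}\le N<4^I$. Apply Lemma~\ref{lem:curve} in $\mathbb C^4$ with $\alpha=10^{-5}$, and identify $\mathbb C^4$ isometrically with $\mathbf 1^\perp\subset\R^9$. Since $\|\zeta_k\|=O(\sqrt N)$, Lemma~\ref{lem:follow} applies with $\delta=c_1/N$ and $S_k=e^{-2\delta(N-k)}$, for a small absolute constant $c_1$. Let $C_\theta$ be the convex hull of $\theta_0,\dots,\theta_N$. Then $C\subset[\frac1{10},\frac18]^9$, $L=\chi(S_0/100)\le5$ and $\cN(\delta)\ge N$. The map $x\mapsto x/\|x\|_1$ is Lipschitz on this box, and $\|p_{k+1}-p_k\|^2\ge\delta/5$. This gives the bound on the steps.

iii) Write $n=2I+3$ and $N=4^I$. Use the curve in $\mathbb C^{I+1}$, identified isometrically with $\mathbf 1^\perp\subset\R^n$. Its speed is a constant $v\in[1,2]$. Fix an integer $d_0\ge4\pi\cdot10^5$ and take $\alpha=2\pi v/d_0$. Then $\alpha\zeta_k=z(2\pi k/d_0)$ and $\|\zeta_k\|\le d_0\sqrt N$. For a small absolute constant $c_2$, set
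\[
\delta=\frac{c_2}{nN},\qquad S_k=\frac12\Bigl(1+\frac{\delta d_0N}{\pi}\sin\frac{2\pi k}{d_0N}\Bigr).
\]
The increments of $2S_k$ lie in $[1.99\delta,2\delta]$, and $1\le2S_k\le1.01$. So Lemma~\ref{lem:follow} applies to the finite set $C=\{x_0,\dots,x_N\}$. It gives $\cN(\delta)\ge N=\sqrt{c_2N/n}\,\delta^{-1/2}$, with $L=\chi(1/200)\le5$.

It remains to describe $C$. Write $x=S(\frac1n\mathbf 1+\sqrt{2\delta/n}\,\zeta)$ with $S=\sum_jx_j$, and let $\omega_i$ be the $i$-th complex coordinate of $\alpha\zeta$, divided by $2^i$. Then $x\in C$ if and only if
\begin{gather*}
\omega_0^{d_0}=1,\qquad\omega_{i-1}=\omega_i^4\quad(1\le i\le I),\\
\operatorname{Im}\omega_I\ge0,\qquad\operatorname{Re}\omega_I\ge\cos\frac{2\pi}{d_0},\qquad2S=1+\frac{\delta d_0N}{\pi}\operatorname{Im}\omega_I .
\end{gather*}
Each $S\omega_i$ is linear in $x$. After clearing denominators, these are $n+2$ real polynomial conditions of degree at most $d_0$.
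\end{proof}

The sets $C_\theta$ in part ii) are polytopes whose number of vertices grows with $N$. They show that the bounded complexity provided by a definable family cannot be dropped from Theorem~\ref{thm:main}. The example in part i) is also EM for a mixture of the fixed densities $1\pm\xi$ on $[-\frac12,\frac12]$, with observations split equally between $a$ and $-a$. Hence the exponent in Proposition~\ref{prop:mix} cannot be lowered below $1/2$ either.

\section{Conclusion and Perspectives}\label{sec:conclusion}

If the constraint is only assumed convex in logarithmic variables, the rate $1/N$ of constrained EMML is optimal. In a tame family of constraints with fixed dimensions, the rate improves to $1/N^2$ uniformly in the data, and the corresponding bound on the likelihood increments needs no convexity. With an arbitrarily small loss in the exponent and a polylogarithmic factor in the dynamic range, the number of measurements plays no role.

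The constants in parts i) and ii) of Theorem~\ref{thm:main} are not explicit, and Theorem~\ref{thm:lower} shows that they can be exponential in $n$. The bounds therefore concern high accuracy with few unknowns. We do not know whether the factor $\eps^{-\eta}$ in part ii), or the powers of $\log(1/\eps)$ in part iii), can be removed. It would also be useful to identify nonconvex imaging constraints for which the dependence on $n$ is polynomial.

\end{document}
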